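\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{\bf A short proof of Berry--Esseen bounds for design-based causal inference via swaps and convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{SD} proved a Berry--Esseen bound for linear estimators in completely randomized experiments with arbitrary numbers and sizes of treatment arms. Their proof rests on Bolthausen's theorem for permutation statistics. We give a short proof from first principles, with the explicit constant $8$. It has three ingredients: the tangent-line inequality applied to a swap of two treatment labels, a variance bound for sums of nonnegative terms, and a splitting of the solution of Stein's equation into two convex functions. It needs no induction, smoothing, concentration inequality or biased coupling. The same ingredients also yield the chi-square approximation for the quadratic form of an $H$-dimensional estimator based on $N$ units, and improve its rate from $H^{19/4}N^{-1/2}$ to $H^{3/2}N^{-1/2}$.
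\end{abstract}

\section{Motivation: normal approximation under complete randomization}

\subsection{Existing results}

In the model of \citet{Neyman}, an experiment has $N\ge2$ units and $Q$ arms, and unit $i$ has a fixed potential outcome $Y_i(q)$ under arm $q$. The only random object is the assignment $Z=(Z_1,\ldots,Z_N)$.

\begin{definition}[Complete randomization]\label{def:cr}
Given positive integers $N_1,\ldots,N_Q$ with sum $N$, let $(z_1,\ldots,z_N)$ be a list in which each label $q$ occurs $N_q$ times. Set $Z_i=z_{\pi(i)}$, where $\pi$ is a uniform random permutation.
\end{definition}

Write $\overline Y(q)=N^{-1}\sum_iY_i(q)$ and $\widehat Y_q=N_q^{-1}\sum_{i:Z_i=q}Y_i(q)$, and collect these means in vectors $\overline Y,\widehat Y\in\bbR^Q$. Put
\[
\breve Y_i(q)=Y_i(q)-\overline Y(q),\qquad
S(q,q')=\frac1{N-1}\sum_{i=1}^N\breve Y_i(q)\breve Y_i(q'),\qquad
M_N(q)=\max_i|\breve Y_i(q)|.
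\]
For a coefficient matrix $F\in\bbR^{Q\times H}$, the estimator $\widehat\gamma=F^\top\widehat Y$ is unbiased for $\gamma=F^\top\overline Y$. Its covariance matrix is \citep{LD}
\[
V=\Lambda-N^{-1}F^\top SF,\qquad\text{where}\quad \Lambda=F^\top\operatorname{Diag}\{N_q^{-1}S(q,q)\}F .
\]
Following \citet{SD}, we assume that $V$ is nonsingular, so that $\Lambda\succeq V\succ0$, and we study
\[
\widetilde\gamma=V^{-1/2}(\widehat\gamma-\gamma).
\]

The main theorem of \citet[Theorem 1]{SD} is a Berry--Esseen bound (BEB) for the linear projections of $\widetilde\gamma$, with no restriction on $Q$ or the $N_q$'s. They express each projection as a permutation statistic in the sense of \citet{Hoeffding} and quote the BEB of \citet{Bolthausen}. For the quadratic form $\|\widetilde\gamma\|_2^2$ they use a separate argument, which combines a theorem of \citet{FR} with long moment calculations.

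\subsection{The remaining question}

The probabilistic difficulty of the main theorem lies in the quoted BEB. Table \ref{tab:routes} lists the principal ways of proving a BEB that is strong enough. See also \citet{CR} for a treatment through general Stein couplings.

\begin{table}[ht]
\centering
\caption{Proofs of BEBs for linear permutation statistics.}\label{tab:routes}
\small
\begin{tabular}{p{3.8cm}p{8.2cm}p{2.9cm}}
\toprule
Source & Devices & Error measured by\\
\midrule
\citet{Bolthausen} & Stein's equation, smoothing, several coupled permutations, induction on $N$ & third moments\\
\citet{CF} & Stein's equation, swaps, a concentration inequality & third moments\\
\citet{Roos} & Fourier smoothing, an identity and an inequality for permanents & third moments\\
\citet{Goldstein}; \citet{CGS} & Stein's equation, swaps, a zero-bias coupling, a BEB for bounded zero-bias couplings & largest entry\\
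\midrule
This paper & Stein's equation, swaps, one second moment & largest entry\\
\bottomrule
\end{tabular}
\end{table}

The simplest earlier proof known to us is the zero-bias one. It draws four indices from a square-biased law, builds a second permutation from them by cases, checks the law of that permutation, and interpolates between two values of the statistic. A further theorem turns the coupling into a BEB. The classical bound for bounded exchangeable pairs \citep{RR} avoids this construction but is too weak here. If one swap moves the statistic by at most $B$, it has an error term of order $NB^3$, whereas the main theorem requires order $B$. We ask whether order $B$ can be reached by a short calculation with swaps alone.

\subsection{Contributions}

First, we prove the main theorem of \citet{SD} at full strength and with an explicit constant. Appendix \ref{app:linear} contains the whole proof. It quotes no limit theorem and introduces no randomness beyond the assignment.

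Second, we extend the argument to $\|\widetilde\gamma\|_2^2$ and improve the dependence on $H$. This part is in Appendix \ref{app:quad} and is not needed for the main theorem.

The closest earlier argument is that of \citet[Theorem 2.1]{SZ}. The idea of combining exchangeability with monotonicity properties of the Stein solution is theirs; their applications do not include permutation statistics. Our Lemma \ref{lem:sandwich}, with Step 2 of the proof of Theorem \ref{thm:swap}, is a condensed form of that idea. Their two error terms correspond to the sum and the difference of the variables $U^+$ and $U^-$ in our lemma. We add two observations. Kept apart, $U^+$ and $U^-$ are sums of nonnegative terms, so their variances need no permutation covariance calculation. Also, once it is phrased as a tangent-line inequality, the argument works in any dimension.

The other ingredients are standard. Stein's equation and exchangeable pairs are due to Stein \citep[see][]{Stein}. The monotonicity behind our splitting appears in \citet[Lemma 2.3]{CGS}. Swaps are the usual exchangeable pair for permutations. Lemma \ref{lem:var} uses the familiar comparison between sampling with and without replacement. The reduction to a permutation statistic, and the two ways of bounding its coefficients, come from \citet{SD}.

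\subsection{Notation}

Let $a^+=\max(a,0)$ and $a^-=\max(-a,0)$. For a matrix or vector, $\|\cdot\|_\infty$ is the largest absolute entry. We write $F(q,\cdot)$ for row $q$ of $F$, $\varrho_{\min}$ for the smallest eigenvalue, and $\Phi$ and $\varphi$ for the standard normal distribution function and density. At a kink, a prime denotes the left derivative. All expectations in the proofs are finite sums.

\section{BEBs for linear projections of the estimator}

\subsection{The main theorem}

Theorem \ref{thm:main} below is Theorem 1 of \citet{SD}, with $8$ in place of their unspecified universal constant.

\begin{theorem}[BEBs for linear projections]\label{thm:main}
Let $Z$ follow Definition \ref{def:cr}.

(i) Every unit vector $b\in\bbR^H$ satisfies
\[
\sup_{t\in\bbR}\bigl|\bbP\{b^\top\widetilde\gamma\le t\}-\Phi(t)\bigr|
\le 8\,\bigl\|b^\top V^{-1/2}F^\top\bigr\|_\infty\,\max_qN_q^{-1}M_N(q).
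\]

(ii) Suppose that, for some $\sigma_F\ge1$,
\begin{equation}\label{eq:cond}
V\succeq\sigma_F^{-2}\Lambda .
\end{equation}
Let $\delta=\max_{i,q}\min\{\mathrm I(i,q),\mathrm{II}(i,q)\}$, where, with $0/0=0$,
\[
\mathrm I(i,q)=\frac{\sigma_F|\breve Y_i(q)|}{\sqrt{N_qS(q,q)}},\qquad
\mathrm{II}(i,q)=\frac{\sigma_F\|F(q,\cdot)\|_2\,|\breve Y_i(q)|}{N_q\sqrt{\varrho_{\min}(\Lambda)}} .
\]
Then
\[
\sup_{\|b\|_2=1}\ \sup_{t\in\bbR}\bigl|\bbP\{b^\top\widetilde\gamma\le t\}-\Phi(t)\bigr|\le8\delta .
\]
\end{theorem}

\subsection{Understanding the proof of Theorem \ref{thm:main}}

Let $W=b^\top\widetilde\gamma$. Appendix \ref{app:linear} shows that the approximation error is at most twice the largest change in $W$ caused by swapping the labels of two units.

Stein's method asks us to compare $\E\{Wf(W)\}$ with $\E f'(W)$ for a function $f$ whose derivative jumps. The jump spoils a Taylor expansion, but it does no harm to a tangent-line inequality. For convex $G$, that inequality gives
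\[
\E\{U^+G'(W)\}\le\E\{WG(W)\}\le\E\{U^-G'(W)\},
\]
where $U^+$ and $U^-$ are normalized sums of the squared upward and downward changes over all swaps. Both have mean one and small variance. Since $f$ is a difference of two convex functions with slopes in $[0,1]$, the bound follows.

\begin{example}[Hoeffding's statistic]
Let $(a_{ij})$ have zero row and column sums, and let $\sum_ia_{i\pi(i)}$ have variance one. Theorem \ref{thm:swap} with $Q=N$ bounds its Kolmogorov distance from the standard normal law by $8\max_{i,j}|a_{ij}|$. The zero-bias proof gives the constant $16.3$ \citep[Theorem 6.1]{CGS}.
\end{example}

\section{BEBs for the quadratic form}

Wald-type inference relies on $T=(\widehat\gamma-\gamma)^\top V^{-1}(\widehat\gamma-\gamma)$. The quantity $\delta$ controls this statistic too, in every design.

\begin{theorem}[BEB for the quadratic form]\label{thm:quad}
Under Definition \ref{def:cr} and \eqref{eq:cond},
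\[
\sup_{t\in\bbR}\bigl|\bbP\{T\le t\}-\bbP\{\chi_H^2\le t\}\bigr|\le128H\delta .
\]
\end{theorem}

The proof is in Appendix \ref{app:quad}. To compare rates, we specialize the design.

\begin{condition}[Regular design and coefficients]\label{cond:design}
There are a constant $c\ge1$ and a set $\cQ$ of $n$ arms such that
\[
\|F\|_\infty\le\frac cn,\qquad
\varrho_{\min}(F_\cQ^\top F_\cQ)\ge\frac1{cn},\qquad
\min_{1\le q\le Q}N_q\ge\frac N{cn},\qquad
\max_{q\in\cQ}N_q\le\frac{cN}n,
\]
where $F_\cQ$ consists of the rows of $F$ indexed by $\cQ$.
\end{condition}

The hypotheses of Theorems 2 and 5 of \citet{SD}, on nearly uniform and unreplicated designs, imply Condition \ref{cond:design} with $\cQ$ the set of all arms. Those of their Theorem 9, on general designs, imply it with $\cQ$ the set of small arms.

\begin{corollary}[Rate in $H$ and $N$]\label{cor:rate}
Let $\kappa=\max_qM_N(q)/\min_{q\in\cQ}S(q,q)^{1/2}$. Under Definition \ref{def:cr}, \eqref{eq:cond} and Condition \ref{cond:design},
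\[
\sup_{t\in\bbR}\bigl|\bbP\{T\le t\}-\bbP\{\chi_H^2\le t\}\bigr|\le128\,c^3\sigma_F\,\kappa\,\frac{H^{3/2}}{N^{1/2}} .
\]
\end{corollary}

The three theorems just cited give $C\kappa^3H^{19/4}N^{-1/2}$. Since $S(q,q)\le2M_N(q)^2$, we have $\kappa\le2\kappa^3$. Corollary \ref{cor:rate} therefore implies all three, with $C$ depending on $c$ and $\sigma_F$. Their statements do not display the dependence on $\sigma_F$, but it cannot be removed.

\begin{example}[The role of $\sigma_F$]
Take two arms of size $N/2$, $F=(1,-1)^\top$, $Y_i(1)=(-1)^i+\ind{i=1}$ and $Y_i(2)=-(-1)^i$. Then $\widehat\gamma=2N^{-1}\ind{Z_1=1}$, so $T=1$ for every assignment. Here $c$ and $\kappa$ stay bounded, and \eqref{eq:cond} holds with $\sigma_F$ of order $N^{1/2}$.
\end{example}

\section{Discussion}

Theorem \ref{thm:main} measures the error by a largest coefficient, and our proof takes advantage of this. It does not recover the third-moment bound of \citet{Bolthausen}, which can be sharper when a few coefficients are unusually large. Theorem \ref{thm:quad} concerns centered balls, so it does not replace the bound over all convex sets in the supplement of \citet{SD}. We do not claim that the constants or the power of $H$ are optimal.

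\begin{thebibliography}{99}
\small

\bibitem[Bolthausen(1984)]{Bolthausen}
Bolthausen, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. \emph{Z. Wahrsch. Verw. Gebiete} 66, 379--386.

\bibitem[Chatterjee and Shao(2011)]{CS}
Chatterjee, S. and Shao, Q.-M. (2011). Nonnormal approximation by Stein's method of exchangeable pairs with application to the Curie--Weiss model. \emph{Ann. Appl. Probab.} 21, 464--483.

\bibitem[Chen and Fang(2015)]{CF}
Chen, L. H. Y. and Fang, X. (2015). On the error bound in a combinatorial central limit theorem. \emph{Bernoulli} 21, 335--359.

\bibitem[Chen et~al.(2011)]{CGS}
Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). \emph{Normal Approximation by Stein's Method}. Springer.

\bibitem[Chen and R\"ollin(2010)]{CR}
Chen, L. H. Y. and R\"ollin, A. (2010). Stein couplings for normal approximation. arXiv:1003.6039.

\bibitem[Fang and R\"ollin(2015)]{FR}
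Fang, X. and R\"ollin, A. (2015). Rates of convergence for multivariate normal approximation with applications to dense graphs and doubly indexed permutation statistics. \emph{Bernoulli} 21, 2157--2189.

\bibitem[Goldstein(2005)]{Goldstein}
Goldstein, L. (2005). Berry--Esseen bounds for combinatorial central limit theorems and pattern occurrences, using zero and size biasing. \emph{J. Appl. Probab.} 42, 661--683.

\bibitem[Hoeffding(1951)]{Hoeffding}
Hoeffding, W. (1951). A combinatorial central limit theorem. \emph{Ann. Math. Statist.} 22, 558--566.

\bibitem[Li and Ding(2017)]{LD}
Li, X. and Ding, P. (2017). General forms of finite population central limit theorems with applications to causal inference. \emph{J. Amer. Statist. Assoc.} 112, 1759--1769.

\bibitem[Neyman(1923)]{Neyman}
Neyman, J. (1923). On the application of probability theory to agricultural experiments. Essay on principles. Section 9. Translated in \emph{Statist. Sci.} 5 (1990), 465--472.

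\bibitem[Rinott and Rotar(1997)]{RR}
Rinott, Y. and Rotar, V. (1997). On coupling constructions and rates in the CLT for dependent summands with applications to the antivoter model and weighted $U$-statistics. \emph{Ann. Appl. Probab.} 7, 1080--1105.

\bibitem[Roos(2022)]{Roos}
Roos, B. (2022). On the accuracy in a combinatorial central limit theorem: the characteristic function method. \emph{Teor. Veroyatnost. i Primenen.} 67, 150--175.

\bibitem[Shao and Zhang(2019)]{SZ}
Shao, Q.-M. and Zhang, Z.-S. (2019). Berry--Esseen bounds of normal and nonnormal approximation for unbounded exchangeable pairs. \emph{Ann. Probab.} 47, 61--108.

\bibitem[Shi and Ding(2022)]{SD}
Shi, L. and Ding, P. (2022). Berry--Esseen bounds for design-based causal inference with possibly diverging treatment levels and varying group sizes. arXiv:2209.12345.

\bibitem[Stein(1986)]{Stein}
Stein, C. (1986). \emph{Approximate Computation of Expectations}. Institute of Mathematical Statistics.

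\end{thebibliography}

\appendix
\setcounter{theorem}{0}\renewcommand{\thetheorem}{S\arabic{theorem}}
\setcounter{lemma}{0}\renewcommand{\thelemma}{S\arabic{lemma}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}

\section{Proofs of the results for linear projections}\label{app:linear}

\subsection{A BEB for linear permutation statistics}

Fix numbers $x_i(q)$ with $\sum_ix_i(q)=0$ for every $q$, and let $W=\sum_ix_i(Z_i)$. Swapping $Z_i$ and $Z_j$ adds
\[
D_{ij}=x_i(Z_j)+x_j(Z_i)-x_i(Z_i)-x_j(Z_j)
\]
to $W$. The sum of $D_{ij}$ over all $N^2$ ordered pairs is $-2NW$. Since $D_{ij}=D_{ji}$ and $D_{ii}=0$,
\begin{equation}\label{eq:drift}
W=\frac1N\sum_{i<j}(D_{ij}^--D_{ij}^+).
\end{equation}

\begin{theorem}\label{thm:swap}
If $\E W^2=1$ and $|D_{ij}|\le B$ for all pairs and all assignments, then
\[
\sup_{t\in\bbR}|\bbP\{W\le t\}-\Phi(t)|\le2B.
\]
\end{theorem}

\subsection{Lemmas}

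\begin{lemma}[Tangent-line bounds]\label{lem:sandwich}
Let $U^\pm=N^{-1}\sum_{i<j}(D_{ij}^\pm)^2$. Then $\E U^\pm=\E W^2$, and every convex $G:\bbR\to\bbR$ satisfies
\[
\E\{U^+G'(W)\}\le\E\{WG(W)\}\le\E\{U^-G'(W)\}.
\]
\end{lemma}

\begin{proof}
The swap preserves the law of $Z$ and sends $(W,D_{ij})$ to $(W+D_{ij},-D_{ij})$. Hence $\E\{D_{ij}^\mp G(W)\}=\E\{D_{ij}^\pm G(W+D_{ij})\}$. By \eqref{eq:drift}, for either choice of sign,
\begin{equation}\label{eq:identity}
\E\{WG(W)\}=\pm\frac1N\sum_{i<j}\E\bigl[D_{ij}^\pm\{G(W+D_{ij})-G(W)\}\bigr].
\end{equation}
Now use $G(W+D_{ij})-G(W)\ge D_{ij}G'(W)$ and $\pm D_{ij}^\pm D_{ij}=(D_{ij}^\pm)^2$. For $G(w)=w$ equality holds throughout, which gives the means.
\end{proof}

\begin{lemma}[Variance of a nonnegative sum]\label{lem:var}
Let $N\ge6$ and $X=\sum_{i<j}X_{ij}$, where each $X_{ij}$ is a nonnegative function of $(Z_i,Z_j)$. Then
\[
\Var X\le\frac8{N-1}(\E X)^2+2N\sum_{i<j}\E X_{ij}^2 .
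\]
\end{lemma}

\begin{proof}
If $\{i,j\}$ and $\{k,l\}$ are disjoint, the joint mass function of $(\pi(i),\pi(j))$ and $(\pi(k),\pi(l))$ is at most
\[
\theta=\frac{N(N-1)}{(N-2)(N-3)}
\]
times the product of their mass functions. By nonnegativity, $\E(X_{ij}X_{kl})\le\theta\,\E X_{ij}\,\E X_{kl}$. If the pairs meet, use $X_{ij}X_{kl}\le(X_{ij}^2+X_{kl}^2)/2$. Each pair meets $2N-3$ pairs, itself included, so $\E X^2\le\theta(\E X)^2+2N\sum_{i<j}\E X_{ij}^2$. Finally, $\theta-1\le8/(N-1)$ for $N\ge6$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:swap}}

\noindent\textbf{Step 1: Convex functions.}
By Lemma \ref{lem:sandwich}, $2=\E(U^++U^-)\le(N-1)B^2/2$, so $4/(N-1)\le B^2$. If $N\le5$, then $B\ge1$ and there is nothing to prove. Otherwise Lemma \ref{lem:var} gives
\[
\Var U^\pm\le\frac8{N-1}+2B^2\,\E U^\pm\le4B^2 .
\]
Let $G$ be convex with $0\le G'\le1$, so that $\Var G'(W)\le1/4$. By Lemma \ref{lem:sandwich}, $\E\{WG(W)-G'(W)\}$ lies between the two covariances $\Cov\{U^\pm,G'(W)\}$. The Cauchy--Schwarz inequality yields
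\begin{equation}\label{eq:convex}
|\E\{G'(W)-WG(W)\}|\le B .
\end{equation}

\noindent\textbf{Step 2: Stein's equation.}
The function
\[
m(w)=\frac{\Phi(w)}{\varphi(w)}=\int_0^\infty e^{wy-y^2/2}\,dy
\]
is increasing and convex, and $m'(w)=1+wm(w)$. Fix $t$. Set $f(w)=\{1-\Phi(t)\}m(w)$ for $w\le t$ and $f(w)=\Phi(t)m(-w)$ for $w>t$. Then $f$ is continuous and
\begin{equation}\label{eq:stein}
f'(w)-wf(w)=\ind{w\le t}-\Phi(t).
\end{equation}
Put $G_1(w)=(w-t)^+$ and $G_2=f+G_1$. By \eqref{eq:stein}, $G_2'(w)=wf(w)+1-\Phi(t)$ is continuous. For $w\le t$ it equals $\{1-\Phi(t)\}m'(w)$, which is increasing and positive. For $w>t$ it equals $1-\Phi(t)m'(-w)$, which is increasing and less than one. Thus $G_1$ and $G_2$ are both convex with slopes in $[0,1]$. Take expectations in \eqref{eq:stein} at $w=W$, write $f=G_2-G_1$, and apply \eqref{eq:convex} twice. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pf-main}

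Let $v=V^{-1/2}b$, $a=Fv\in\bbR^Q$ and $x_i(q)=a_q\breve Y_i(q)/N_q$. Then $\sum_ix_i(q)=0$, $W=b^\top\widetilde\gamma$ and $\E W^2=1$. Theorem \ref{thm:swap} with $B=4\max_{i,q}|x_i(q)|$ gives
\[
\sup_{t\in\bbR}|\bbP\{b^\top\widetilde\gamma\le t\}-\Phi(t)|\le8\max_{i,q}|x_i(q)| .
\]
Part (i) follows because $a^\top=b^\top V^{-1/2}F^\top$. Under \eqref{eq:cond},
\[
\sum_qa_q^2S(q,q)/N_q=v^\top\Lambda v\le\sigma_F^2\,v^\top Vv=\sigma_F^2 .
\]
Keeping one term of the sum gives $|x_i(q)|\le\mathrm I(i,q)$. The same display gives $\|v\|_2^2\le\sigma_F^2/\varrho_{\min}(\Lambda)$. Since $|a_q|\le\|F(q,\cdot)\|_2\|v\|_2$, we also have $|x_i(q)|\le\mathrm{II}(i,q)$. Neither bound depends on $b$, which proves (ii). \qed

\section{Proofs of the results for the quadratic form}\label{app:quad}

\subsection{A BEB over centered balls}

Now let the $x_i(q)$ be vectors in $\bbR^H$ with $\sum_ix_i(q)=0$. Define $W$ and $D_{ij}$ as before, and write $W_h$ and $D_{ij,h}$ for their coordinates.

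\begin{theorem}\label{thm:ball}
If $\E(WW^\top)=I_H$ and $\|D_{ij}\|_2\le B$ for all pairs and all assignments, then
\[
\sup_{t\in\bbR}\bigl|\bbP\{\|W\|_2^2\le t\}-\bbP\{\chi^2_H\le t\}\bigr|\le32HB .
\]
\end{theorem}

Lemma \ref{lem:sandwich}, applied to each coordinate, gives the first relation below. Summing it over $h$ and both signs gives the second:
\begin{equation}\label{eq:norm}
\frac1N\sum_{i<j}\E(D_{ij,h}^\pm)^2=1,\qquad \frac{4H}{N-1}\le B^2 .
\end{equation}
The theorem is therefore trivial for $N\le5$. In the next two subsections we assume its hypotheses and $N\ge6$.

\subsection{Lemmas}

\begin{lemma}[Convex functions of several variables]\label{lem:multi}
Let $G:\bbR^H\to\bbR$ be convex and $L$-Lipschitz, and let $\nabla G=(\partial_1G,\ldots,\partial_HG)^\top$ be any choice of subgradients. For every $h$,
\[
|\E\{\partial_hG(W)-W_hG(W)\}|\le4LB .
\]
\end{lemma}

\begin{proof}
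Define the random vectors $U_h^\pm=\pm N^{-1}\sum_{i<j}D_{ij,h}^\pm D_{ij}$. The swap argument for \eqref{eq:identity} gives
\[
\E\{W_hG(W)\}=\pm\frac1N\sum_{i<j}\E\bigl[D_{ij,h}^\pm\{G(W+D_{ij})-G(W)\}\bigr].
\]
Taking $G$ linear shows that $\E U_h^\pm$ is the $h$th coordinate vector. For convex $G$, the subgradient inequality gives
\[
\E\{\nabla G(W)^\top U_h^+\}\le\E\{W_hG(W)\}\le\E\{\nabla G(W)^\top U_h^-\}.
\]
As $\|\nabla G\|_2\le L$, it suffices to prove $\E\|U_h^\pm-\E U_h^\pm\|_2^2\le16B^2$.

Coordinate $l$ of $U_h^+$ is $X_{l,+}-X_{l,-}$, where $X_{l,\pm}=N^{-1}\sum_{i<j}D_{ij,h}^+D_{ij,l}^\pm$. By \eqref{eq:norm} and the Cauchy--Schwarz inequality, $\E X_{l,\pm}\le1$. Lemma \ref{lem:var} and \eqref{eq:norm} now give
\begin{align*}
\E\|U_h^+-\E U_h^+\|_2^2
&\le2\sum_{l=1}^H(\Var X_{l,+}+\Var X_{l,-})\\
&\le\frac{32H}{N-1}+\frac4N\sum_{i<j}\E\bigl\{(D_{ij,h}^+)^2\|D_{ij}\|_2^2\bigr\}\le12B^2 .
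\end{align*}
The same calculation with $D_{ij,h}^-$ in place of $D_{ij,h}^+$ handles $U_h^-$.
\end{proof}

\begin{lemma}[Radial test functions]\label{lem:radial}
For $s>0$, let $A_s(r)=0$ when $0\le r\le s$, and let
\[
A_s(r)=1+\Bigl(\frac{H-1}r-r\Bigr)(r-s)\qquad\text{when } r>s.
\]
Then $|\E A_s(\|W\|_2)|\le16HB$.
\end{lemma}

\begin{proof}
Write $r=\|w\|_2$ and $u=w/r$. For $r>s$ define
\[
K(w)=w-su\in\bbR^H,\qquad J(w)=3r+s^2/r-4s,
\]
and set both to zero for $r\le s$. We claim that the functions $J\pm K_h$ are convex and $4$-Lipschitz. By scaling, it suffices to check this for $s=1$.

Let $r>1$, and decompose a direction as $v=au+y$ with $y\perp u$. Then $\partial_vr=a$, $\partial_v^2r=\|y\|_2^2/r$, and
\[
\partial_vK=au+(1-1/r)y,\qquad
\partial_v^2K=\frac{2ay+\|y\|_2^2\,u}{r^2},\qquad
\partial_vJ=(3-r^{-2})a .
\]
Both $K$ and $J$ are continuous, so $K_h$ is $1$-Lipschitz and $J$ is $3$-Lipschitz. Moreover,
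\[
\partial_v^2J=\frac{2a^2}{r^3}+\frac{(3-r^{-2})\|y\|_2^2}r
\ge\frac{a^2}{r^3}+\frac{2\|y\|_2^2}r
\ge\frac{2|a|\,\|y\|_2+\|y\|_2^2}{r^2}\ge|\partial_v^2K_h|,
\]
and $J=(3-1/r)(r-1)\ge r-1\ge|K_h|$. Along any line, $J\pm K_h$ is thus continuous, nonnegative, zero in the closed ball, and convex on each piece outside it. It is therefore convex on the whole line, which proves the claim.

Return to general $s$. On the closed ball of radius $s$, choose the subgradient $0$ for $J\pm K_h$ and set $\partial_hK_h=0$. Applying Lemma \ref{lem:multi} to $J\pm K_h$ and taking half the difference gives
\[
|\E\{\partial_hK_h(W)-W_hK_h(W)\}|\le16B.
\]
Sum over $h$ and use $\sum_h\{\partial_hK_h(w)-w_hK_h(w)\}=A_s(r)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ball}}

\noindent\textbf{Step 1: Stein's equation for the radius.}
Let $p(r)\propto r^{H-1}e^{-r^2/2}$ and $\Psi$ be the density and distribution function of $(\chi^2_H)^{1/2}$. Fix $t>0$. We use the usual Stein solution for a density \citep[see][]{CS}:
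\[
f(r)=\frac{\Psi(\min(r,t))\,\{1-\Psi(\max(r,t))\}}{p(r)} .
\]
Differentiating $fp$ shows that, for $r>0$,
\begin{equation}\label{eq:chi}
f'(r)+\Bigl(\frac{H-1}r-r\Bigr)f(r)=\ind{r\le t}-\Psi(t).
\end{equation}
Changes of variable give
\[
\frac{\Psi(r)}{p(r)}=\int_0^1ry^{H-1}e^{r^2(1-y^2)/2}\,dy,\qquad
\frac{1-\Psi(r)}{p(r)}=\int_0^\infty\Bigl(1+\frac yr\Bigr)^{H-1}e^{-ry-y^2/2}\,dy .
\]
The first integrand is a power series in $r$ with nonnegative coefficients. The second is a product of positive, nonincreasing, convex functions of $r$. Hence $f$ is convex and increasing on $[0,t]$, and convex and decreasing on $[t,\infty)$. Also $f(0)=0$, with right derivative $f'(0)=\{1-\Psi(t)\}/H$.

\medskip
\noindent\textbf{Step 2: A mixture of the functions $A_s$.}
By \eqref{eq:chi}, $f'$ drops by exactly one at $t$. Since $f'(0)\ge0\ge f'(\infty)$, the nonnegative function $f''$, defined away from $t$, has integral at most one. Let $\nu$ be the signed measure $f''(s)\,ds$ on $(0,\infty)$ minus a unit mass at $t$. Its total variation is at most $2$, and
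\[
f'(r)=f'(0)+\int\ind{r>s}\,\nu(ds),\qquad f(r)=f'(0)r+\int(r-s)^+\,\nu(ds).
\]
Substituting in \eqref{eq:chi} gives
\[
\ind{r\le t}-\Psi(t)=f'(0)(H-r^2)+\int A_s(r)\,\nu(ds).
\]
This also holds at $r=0$, by the value of $f'(0)$. Set $r=\|W\|_2$ and take expectations. The first term on the right has mean zero, so Lemma \ref{lem:radial} yields $|\bbP\{\|W\|_2\le t\}-\Psi(t)|\le32HB$. The case $t=0$ follows by right continuity. \qed

\subsection{Proof of Theorem \ref{thm:quad}}

Take $x_i(q)=V^{-1/2}F(q,\cdot)^\top\breve Y_i(q)/N_q$, so that $W=\widetilde\gamma$ and $T=\|W\|_2^2$. Section \ref{sec:pf-main} shows that $|b^\top x_i(q)|\le\delta$ for every unit vector $b$. Hence $\|x_i(q)\|_2\le\delta$, and Theorem \ref{thm:ball} applies with $B=4\delta$. \qed

\subsection{Proof of Corollary \ref{cor:rate}}

Condition \ref{cond:design} gives $\|F(q,\cdot)\|_2/N_q\le c^2\sqrt H/N$ for every $q$, and
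\[
\varrho_{\min}(\Lambda)\ge\varrho_{\min}(F_\cQ^\top F_\cQ)\min_{q\in\cQ}\frac{S(q,q)}{N_q}\ge\frac{\min_{q\in\cQ}S(q,q)}{c^2N}.
\]
Therefore $\delta\le\max_{i,q}\mathrm{II}(i,q)\le c^3\sigma_F\kappa\sqrt{H/N}$, and Theorem \ref{thm:quad} gives the result. \qed

\end{document}
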